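# On estimating a parameter and its effective score function from the same sample

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Klaassen, van der Vaart and van Zwet (1988) considered unbiased estimation of a real parameter θ from N i.i.d. observations with an arbitrary nuisance parameter. They showed that the excess of the variance over the information bound controls the error of an estimator of the *conditional* score function. As they pointed out, the *effective* score function would be the more natural target. Under their assumptions we prove a finite sample inequality for that target. As in their work, the normalized score function is estimated for known θ, and no additional observations are needed.

The inequality has a remainder, which is controlled by the information lost by conditioning on a sufficient statistic for ⌊N/2⌋ observations. It is of relative order 1/N in regression with independent errors and in odds ratio models with bounded interaction, provided both marginal distributions vary freely. In these models the conditional score function vanishes. For a complete sufficient statistic we give a version of the inequality in which ⌊N/2⌋ cannot be increased and, for even N, the remainder cannot be reduced by any factor. We also obtain a bound that does not involve the estimator of θ.

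## 2. AN INEQUALITY FOR THE EFFECTIVE SCORE FUNCTION

The observations $X_1,\dots,X_N$, $N\ge2$, are i.i.d. with density $f(\cdot;\eta,\theta)$ relative to a σ-finite measure μ. Here θ lies in an open subset of $\mathbb R$ and η in an arbitrary set $H$. We usually suppress θ, and often η, and write $P_\eta$ for the law of one observation. Let $\psi(X_1)=\psi(X_1;\theta)$ be sufficient for η when θ is fixed. The choice $\psi(x)=x$ is allowed.

Assume that for every $(\eta,\theta)$ there is a score function τ such that, in $L_2(\mu)$,

$$\frac{f^{1/2}(\cdot;\eta,\theta')-f^{1/2}(\cdot;\eta,\theta)}{\theta'-\theta}\to\tfrac12\tau f^{1/2}(\cdot;\eta,\theta)\qquad(\theta'\to\theta).\tag{2.1}$$

Call β an η-score if $\frac12\beta f^{1/2}(\cdot;\eta,\theta)$ is the $L_2(\mu)$-limit of $j\{f^{1/2}(\cdot;\eta_j,\theta)-f^{1/2}(\cdot;\eta,\theta)\}$ for some sequence $\eta_j$. Let $\mathcal B$ be the closed linear span of the η-scores in $L_2^0(P_\eta)$, the space of centred square integrable functions. With Π denoting orthogonal projection on $\mathcal B$, put

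$$\tau_E=\tau-\Pi\tau,\quad I_E=E\tau_E^2,\qquad \tau_C=\tau-E(\tau\mid\psi),\quad I_C=E\tau_C^2 .$$

These are the effective score function and information of Begun, Hall, Huang and Wellner (1983), and their conditional counterparts. We suppose throughout that $I_E>0$.

The estimator $T=T(X_1,\dots,X_N)$ is to satisfy, for every $(\eta,\theta)$,

$$E_{\eta\theta}T=\theta,\tag{2.2}$$

and, if $E_{\eta\theta}T^2<\infty$, for some $\varepsilon>0$,

$$\sup\Big\{E_{\eta'\theta'}T^2:\int|f(\cdot;\eta',\theta')-f(\cdot;\eta,\theta)|\,d\mu<\varepsilon\Big\}<\infty.\tag{2.3}$$

Write $S=(NI_E)^{-1}\sum_i\tau_E(X_i)$. By formulas (2.17) and (2.19) of Klaassen, van der Vaart and van Zwet (1988), henceforth KVZ, these assumptions imply that whenever the variance $\sigma^2(T)$ is finite,

$$E\,T\sum_{i=1}^N\tau_E(X_i)=1,\qquad \sigma^2(T)=\frac1{NI_E}+\sigma^2(T-S).\tag{2.4}$$

By an estimator of a function we mean a measurable function $\hat J(x)$ of $x$ and the data, which may depend on θ but not on η. Its integrated mean squared error for the target $g$ is

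$$M_\eta(\hat J,g)=E_\eta\int\{\hat J(x)-g(x)\}^2\,dP_\eta(x).$$

Let $\Psi=(\psi(X_1),\dots,\psi(X_N))$. Regard $E(T\mid\Psi,X_i)-E(T\mid\Psi)$ as a function of $X_i$ and the $\psi(X_j)$, $j\ne i$, replace $X_i$ by $x$, and sum over $i$. Call the result $J_N(x)$. Extending Klaassen and van Zwet (1985), KVZ proved that

$$\sigma^2(T)\ge\frac1{NI_E}+\frac1N M\Big(J_N,\frac{\tau_C}{I_E}\Big)
=\frac1{NI_E}+\frac1N\Big\{M\Big(J_N,\frac{\tau_E}{I_E}\Big)-\frac{I_E-I_C}{I_E^2}\Big\}.\tag{2.5}$$

The two forms agree because $J_N-\tau_C/I_E$ is orthogonal to every function of ψ, and in particular to $\tau_E-\tau_C$. Our aim is to replace $I_E-I_C$ by a quantity that can be small even when $I_C=0$.

A sample may admit a reduction by sufficiency although a single observation does not. For $n\le N$, let $V_n=V_n(X_1,\dots,X_n;\theta)$ be statistics with $V_1=\psi(X_1)$ such that

* **(V1)** $V_n$ is sufficient for η when θ is fixed;
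* **(V2)** $V_n$ is symmetric in the observations;
* **(V3)** $V_{m+n}$ is a function of $V_m(X_1,\dots,X_m)$ and $V_n(X_{m+1},\dots,X_{m+n})$.

Here "is a function of" means inclusion of σ-fields up to sets that are null for every η. These conditions do not restrict the model, since they hold if $V_2,\dots,V_N$ are the minimal sufficient statistics described in Section 3.

For $g\in L_2^0(P_\eta)$ define

$$\Delta_n(g)=\frac1nE\Big\{E\Big(\sum_{i=1}^ng(X_i)\,\Big|\,V_n\Big)\Big\}^2,\qquad \Delta_n=\Delta_n(\tau_E),\qquad I_n=I_E-\Delta_n .$$

We shall check that

$$nI_n=E\operatorname{var}\Big(\sum_{i=1}^n\tau(X_i)\,\Big|\,V_n\Big),\qquad \Delta_{n+1}(g)\le\Delta_n(g).\tag{2.6}$$

Thus $I_n$ is the conditional information per observation in a sample of size $n$, and $I_C=I_1\le I_2\le\dots\le I_N\le I_E$. Put

$$k=\lfloor N/2\rfloor,\qquad l=N-k,\qquad c=\frac{N-1}{4kl},$$

$$R_N(g)=c\{k\Delta_k(g)+l\Delta_l(g)\}+(1-cN)\Delta_N(g),\qquad R_N=R_N(\tau_E).\tag{2.7}$$

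Since $cN$ equals $(N-1)/N$ or $N/(N+1)$, this is a convex combination, and

$$I_E-I_N\le R_N\le I_E-I_{\lfloor N/2\rfloor}\le I_E-I_C.\tag{2.8}$$

By (2.4), an estimator with small variance is nearly additive. Given $V_N$ the sample has a known law, so one can fit an additive function $N^{-1}\sum_i d(X_i,V_N)$ to $T$ by conditional least squares. The difficulty is that the observations are conditionally dependent, and the error in $d$ may be large while its sum over the sample cancels.

Such cancellation requires negative correlation. Now the first $k$ and the last $l$ observations are independent given their own two sufficient statistics. Any negative correlation must therefore be carried by the conditional means $A$ and $A'$ of $\sum_{i\le k}d(X_i,V_N)$ and $\sum_{i>k}d(X_i,V_N)$ given these statistics. We penalize their difference, and let $\hat d$ minimize

$$N\operatorname{var}\Big(T-\frac1N\sum_{i=1}^N d(X_i,V_N)\,\Big|\,V_N\Big)+c\operatorname{var}(A-A'\mid V_N)+\{E(d(X_N,V_N)\mid V_N)\}^2.$$

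This criterion is free of η. Our estimator is

$$\hat J(x)=\hat d\big(x,V_N(X_1,\dots,X_{N-1},x)\big).\tag{2.9}$$

Let $\tilde J$ be the estimator obtained in the same way from $E(T\mid\Psi)$ instead of $T$.

**Theorem 2.1.** *Assume (2.1)–(2.3) and (V1)–(V3), and fix θ. The estimators $\hat J$ and $\tilde J$ depend only on θ and $X_1,\dots,X_{N-1}$. For every η with $\sigma^2(T)<\infty$,*

$$\sigma^2(T)\ge\frac1{NI_E}+\frac1N\Big\{M\Big(\hat J,\frac{\tau_E}{I_E}\Big)-\frac{R_N}{I_E^2}\Big\},\tag{2.10}$$

$$\sigma^2(T)\ge\frac1{NI_E}+\frac1NM\Big(J_N,\frac{\tau_C}{I_E}\Big)+\frac1N\Big\{M\Big(\tilde J,\frac{\tau_E-\tau_C}{I_E}\Big)-\frac{R_N}{I_E^2}\Big\}^+ .\tag{2.11}$$

*If $V_N$ is complete for $\eta\in H$, then for the same η we have $I_N>0$ and*

$$\sigma^2(T)\ge\frac1{NI_N}+\frac1N\Big\{M\Big(\hat J,\frac{\tau_E}{I_N}\Big)-\frac{R_N}{I_N^2}\Big\}.\tag{2.12}$$

*If $V_N$ is complete and moreover $R_N\le\kappa\Delta_N$ for some $\kappa\ge1$, then*

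$$\sigma^2(T)\ge\frac1{NI_E}+\frac1{\kappa N}M\Big(\hat J,\frac{\tau_E}{I_E}\Big).\tag{2.13}$$

Inequality (2.10) has the form of (2.5), but its remainder is governed by the information lost in half the sample rather than in one observation. Inequality (2.11) contains (2.5), with the same $J_N$, and adds a nonnegative term for the part of $\tau_E$ that (2.5) omits.

The gain depends on the model. If the sample can be reduced only to its order statistics, then $R_N=I_E$, and (2.10) is also satisfied by the estimator zero. The next result describes models at the other extreme.

**Proposition 2.1.** *For fixed θ, let an observation correspond bimeasurably to a pair $(Z,Y)$ with law proportional to $w(z,y)\,\alpha_\eta(dz)\,\nu_\eta(dy)$. Here $\alpha_\eta,\nu_\eta$ are probability measures, and $w>0$ is free of η with $\sup w\le K\inf w$. Suppose that $\mathcal B$ contains all centred square integrable functions of $Z$ and of $Y$. Then $\tau_C=0$ for every sufficient ψ. If $V_n$ consists of the unordered $Z$'s and the unordered $Y$'s, then*

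$$\Delta_n\le\frac{2K^2-1}{n-1}\,I_E\qquad(n\ge2).$$

*If $w$ is constant, then $\Delta_n=I_E/n$ and $R_N\le2\Delta_N$.*

The choice $w=\exp\{\theta t(z,y)\}$ with bounded $t$ gives an odds ratio model. Constant $w$ covers regression with a covariate $Z$ and an independent error $Y$, both of unknown law. The target in (2.5) is then identically zero, whereas for constant $w$ inequality (2.10) yields

$$\sigma^2(T)\ge\frac{1-2/N}{NI_E}+\frac1NM\Big(\hat J,\frac{\tau_E}{I_E}\Big).$$

If in addition $V_N$ is complete, (2.13) holds with $\kappa=2$. The dimensions of $Z$ and $Y$ play no part in these bounds.

That half the sample is the right amount can be seen in a familiar model.

**Proposition 2.2.** *Let the observations be normal with mean $\eta\in\mathbb R$ and variance $\theta>0$. Let $V_n$ be the sample mean and $T$ the unbiased sample variance. Then $I_E=1/(2\theta^2)$, $\Delta_n=I_E/n$ and $\sigma^2(T)=1/(NI_N)$. Every estimator $\hat J$ based on θ and $N-1$ observations satisfies*

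$$\sup_\eta M_\eta(\hat J,\tau_E)\ge\frac{2N-1}{N^2}\,I_E.\tag{2.14}$$

*For even $N$ the right-hand side equals $R_N$.*

Here $V_N$ is complete and $I_N$ is free of η. For even $N$, therefore, no choice of $\hat J$ allows $R_N$ in (2.12) to be replaced by $aR_N$ with $a<1$. Furthermore, (2.8) permits replacing $R_N$ in (2.12) by $I_E-I_m$ for $m\le N/2$. For every $N\ge2$ this fails for each integer $m>N/2$, because then $1/m<(2N-1)/N^2$.

In the same model, the factor $1/\kappa=1/2$ in (2.13) cannot be raised above $N^2/\{(2N-1)(N-1)\}$, which tends to $1/2$. For $N\ge3$ this number is less than 1, so the remainder in (2.10) cannot be omitted. For (2.10) itself, however, the example shows optimality of the remainder only up to a factor tending to 2.

Theorem 2.1 rests on the first half of the following result, which requires neither unbiasedness nor differentiability. A statistic may now depend on the fixed value of θ, and $\bar g=N^{-1}\sum_ig(X_i)$.

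**Theorem 2.2.** *Let $\{P_\eta:\eta\in H\}$ be dominated and assume (V1)–(V3).*

*(a) For every real statistic $T$ there is an estimator $\hat J$ based on $N-1$ observations, namely (2.9), such that for all η with $E_\eta T^2<\infty$ and all $g\in L_2^0(P_\eta)$,*

$$M_\eta(\hat J,g)\le N\,E_\eta\operatorname{var}(T-\bar g\mid V_N)+R_N(g).\tag{2.15}$$

*(b) For every estimator $\hat J$ based on $N-1$ observations there is a statistic $T$ such that for all η and all $g\in L_2^0(P_\eta)$,*

$$N\,E_\eta(T-\bar g)^2\le M_\eta(\hat J,g)+R_N(g).\tag{2.16}$$

Up to $R_N(g)$, then, approximating the sample average of an unknown function is exactly as hard as estimating the function. This allows us to remove both $T$ and the unknown factor $1/I_E$ from the score estimation term.

Let π be a probability on $H$ with finite support, and put

$$r(\pi)=\inf_{\hat J}\int M_\eta\big(\hat J,\tau_E(\cdot;\eta)\big)\,d\pi(\eta),$$

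where the infimum is over all estimators based on θ and $N-1$ observations. With η drawn from π, let $\mathcal I(\pi)$ be the second moment of $E(\sum_i\tau_E(X_i;\eta)\mid X_1,\dots,X_N)$.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1,*

$$\Big|\frac{\mathcal I(\pi)}N-\int I_E\,d\pi+r(\pi)\Big|\le\int R_N\,d\pi,\tag{2.17}$$

$$\int\sigma^2_\eta(T)\,d\pi\ \ge\ \frac1{\mathcal I(\pi)}\ \ge\ \frac1{N\{\int(I_E+R_N)\,d\pi-r(\pi)\}}.\tag{2.18}$$

If (2.5) is read as asserting only the existence of some estimator $J_N$, it can never give more than twice the information bound, since the zero function has error $I_C/I_E^2$. The bound (2.18) has no such ceiling.

There is also an asymptotic consequence, in which the model may change with $N$ and the estimator need not have moments.

**Corollary 2.2.** *For each $N$, let a dominated model $\{P_\eta:\eta\in H_N\}$ satisfy (V1)–(V3), and let $g_{N\eta}\in L_2^0(P_\eta)$. Suppose that the variables $g_{N\eta}^2(X_1)$ are uniformly integrable over $(N,\eta)$ and that $\sup_\eta R_N(g_{N\eta})\to0$. If $N^{1/2}(T_N-\theta-\bar g_{N\eta})\to0$ in probability, uniformly in η, then there are estimators $\hat J_N$ based on θ and $N-1$ observations with $\sup_\eta M_\eta(\hat J_N,g_{N\eta})\to0$.*

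The idea of reading a score estimator off $T$ by conditional projection is due to Klaassen and van Zwet (1985) and KVZ. Klaassen (1987) proved that the influence function of a locally asymptotically linear sequence of estimators can be estimated consistently. That theorem needs no sufficiency, but it is a limit statement for a fixed model and not a variance bound at a given sample size. For a shift model, Dalalyan, Golubev and Tsybakov (2006) linked the second order term of the risk to a nonparametric estimation problem.

Conditional information and its efficiency are classical topics; see Andersen (1970), Lindsay (1983) and Liang (1984). The first term of (2.12) and the first inequality in (2.18) are standard Cramér–Rao bounds. The monotonicity in (2.6) follows from Hoeffding (1948) and is akin to the inequality of Dembo, Kagan and Shepp (2001). Asymptotic expansions for conditional expectations of the kind occurring in Proposition 2.1 were obtained by Harchaoui, Liu and Pal (2020), and our proof of that proposition uses the interchange of two responses that underlies the pairwise likelihood of Liang and Qin (2000). The new ingredients here are the identity (3.1) below and the penalized fit based on it, which replace the conditional independence used by KVZ.

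## 3. PROOFS OF THE RESULTS

Throughout, θ is fixed. We use the following theorem of Halmos and Savage (1949). A dominated family is dominated by a countable mixture of its members, and a statistic is sufficient if and only if the densities relative to this mixture can be chosen as functions of the statistic.

*Existence of the $V_n$.* Write $f_n(\eta)=\prod_{i\le n}f(X_i;\eta,\theta)$. Choose $\eta_1,\eta_2,\dots$ such that $\sum_j2^{-j}P_{\eta_j}^n$ dominates all $P_\eta^n$ for each $n\le N$. The minimal sufficient statistic is the family of ratios

$$v_n(\eta)=f_n(\eta)\Big/\sum_j2^{-j}f_n(\eta_j),\qquad\eta\in H.$$

It is symmetric. If $v_n'$ is computed from the next $n$ observations after the first $m$, then almost surely

$$v_{m+n}(\eta)=v_m(\eta)v_n'(\eta)\Big/\sum_j2^{-j}v_m(\eta_j)v_n'(\eta_j).$$

Since $v_1$ is a function of $\psi(X_1)$, conditions (V1)–(V3) follow.

*Proof of (2.6).* If β is an η-score with defining sequence $\eta_j$, then

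$$2j\big[\{f_n(\eta_j)/f_n(\eta)\}^{1/2}-1\big]\to\sum_{i\le n}\beta(X_i)$$

in $P_\eta^n$-probability. The left side is almost surely a function of $V_n$, and hence so is the limit. This property extends to every element of $\mathcal B$, including $\tau-\tau_E$. The first part of (2.6) follows.

Next put $m_n=E(g(X_1)\mid V_n)$, so that $\Delta_n(g)=nEm_n^2$ by symmetry. By (V3) and independence, $m_{n+1}=E(m_n\mid V_{n+1})$. By (V2) we may replace $m_n$ here by the average of its $n+1$ leave-one-out versions. This average is a U-statistic of degree $n$ in $n+1$ observations, so its variance is at most $n/(n+1)$ times that of its kernel (Hoeffding 1948). Hence $(n+1)Em_{n+1}^2\le nEm_n^2$. ∎

To make our constructions independent of η, we carry them out under a single reference measure. Write $V=V_N$ and $\lambda_0=\sum_j2^{-j}P_{\eta_j}^N$ for the dominating mixture. Given a real statistic $U$, put $s=E_{\lambda_0}(U^2\mid V)$. Since $E_\eta s=E_\eta U^2$, setting $U=0$ on $\{s=\infty\}$ changes nothing under any η with $E_\eta U^2<\infty$. We may therefore assume that $s$ is finite.

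Let λ be the probability with $\lambda_0$-density proportional to $1/(1+s)$, and write $\mathbb E$ for expectation under λ. Then $\mathbb EU^2<\infty$, the measure λ is exchangeable, and every $P_\eta^N$ has a λ-density that is a function of $V$. Consequently, conditional expectations under λ given any σ-field containing $\sigma(V)$ are also conditional expectations under every $P_\eta^N$, for variables that are nonnegative or integrable under both measures.

Let $\mathcal G$ be generated by $V_k(X_1,\dots,X_k)$, $V_l(X_{k+1},\dots,X_N)$ and $V$. By (V3), the last generator adds only null sets. The two blocks of observations are therefore conditionally independent given $\mathcal G$ under every $P_\eta^N$. The same is true under λ, because the conditional expectations agree and λ is equivalent to $\lambda_0$.

Let $\mathcal D$ be the Hilbert space of measurable functions $d(x,v)$ with $\|d\|^2=\mathbb E\,d^2(X_N,V)<\infty$. For $d\in\mathcal D$ write $D_i=d(X_i,V)$ and

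$$\Sigma(d)=\sum_{i=1}^ND_i,\qquad A_\pm(d)=\mathbb E\Big(\sum_{i\le k}D_i\pm\sum_{i>k}D_i\,\Big|\,\mathcal G\Big).$$

By exchangeability, these are bounded linear maps from $\mathcal D$ to $L_2(\lambda)$.

**Lemma 3.1.** *For every $d\in\mathcal D$, almost surely,*

$$\frac1N\mathbb E(\Sigma^2(d)\mid V)+c\,\mathbb E(A_-^2(d)\mid V)=\mathbb E(D_N^2\mid V)+c\,\mathbb E(A_+^2(d)\mid V).\tag{3.1}$$

*Proof.* By exchangeability and (V2), $\gamma=\mathbb E(D_iD_j\mid V)$ is the same for all $i\ne j$. Thus

$$N^{-1}\mathbb E(\Sigma^2(d)\mid V)=\mathbb E(D_N^2\mid V)+(N-1)\gamma .$$

On the other hand, conditional independence of the blocks gives

$$A_+^2(d)-A_-^2(d)=4\sum_{i\le k<j}\mathbb E(D_i\mid\mathcal G)\,\mathbb E(D_j\mid\mathcal G)=4\sum_{i\le k<j}\mathbb E(D_iD_j\mid\mathcal G).$$

The conditional expectation of this given $V$ is $4kl\gamma=(N-1)\gamma/c$. ∎

**Lemma 3.2.** *Let $L_1,\dots,L_p:\mathcal D\to L_2(\lambda)$ be bounded linear maps that commute with multiplication by indicators of events in $\sigma(V)$, and suppose that $\sum_q\mathbb E(L_qd)^2\ge\|d\|^2$ for all $d$. For any $U_1,\dots,U_p\in L_2(\lambda)$ there is a $\hat d\in\mathcal D$ such that for every $d\in\mathcal D$, almost surely,*

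$$\sum_q\mathbb E\big((U_q-L_qd)^2\mid V\big)=\sum_q\mathbb E\big((U_q-L_q\hat d)^2\mid V\big)+\sum_q\mathbb E\big(\{L_q(\hat d-d)\}^2\mid V\big).\tag{3.2}$$

*Proof.* The map $d\mapsto(L_1d,\dots,L_pd)$ is bounded below, so its range is closed. Choose $\hat d$ such that its image is the projection of $(U_1,\dots,U_p)$ on this range. For $e\in\mathcal D$ and $F\in\sigma(V)$ we have $1_Fe\in\mathcal D$, and hence

$$\mathbb E\,1_F\sum_q(U_q-L_q\hat d)L_qe=0 .$$

The sum therefore has conditional expectation zero given $V$. Take $e=\hat d-d$ and expand the squares. ∎

*Proof of Theorem 2.2(a).* Construct λ with $U=T$. For $d\in\mathcal D$ put $m(d)=\mathbb E(D_N\mid V)$ and $d^\circ=d-m(d)\in\mathcal D$. Define

$$L_1d=N^{-1/2}\Sigma(d^\circ),\qquad L_2d=c^{1/2}A_-(d^\circ),\qquad L_3d=m(d).$$

Lemma 3.1, applied to $d^\circ$, shows that

$$\sum_q\mathbb E((L_qd)^2\mid V)\ge\mathbb E\big(\{D_N-m(d)\}^2\mid V\big)+m^2(d)=\mathbb E(D_N^2\mid V).\tag{3.3}$$

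We may thus apply Lemma 3.2 with $U_1=N^{1/2}\{T-\mathbb E(T\mid V)\}$ and $U_2=U_3=0$. The left side of (3.2) is then the criterion of Section 2. Its minimizer $\hat d$ does not depend on η, and we define $\hat J$ by (2.9).

Fix η with $E_\eta T^2<\infty$, and first let $g\in L_2^0(P_\eta)$ be bounded, so that $g\in\mathcal D$. Using (3.2) with $d=g$ and (3.3) for $\hat d-g$, we obtain

$$\mathbb E\big(\{\hat d(X_N,V)-g(X_N)\}^2\mid V\big)\le N\operatorname{var}(T-\bar g\mid V)+c\operatorname{var}(A_-(g)\mid V)+m^2(g).\tag{3.4}$$

Integrate this under $P_\eta^N$. As $X_N$ is independent of the other observations, the left side becomes $M_\eta(\hat J,g)$.

Under $P_\eta^N$, the conditional means of the two block sums of $g$ are independent and centred, so

$$E_\eta A_\pm^2(g)=k\Delta_k(g)+l\Delta_l(g).\tag{3.5}$$

Moreover $E(A_-(g)\mid V)=(k-l)m(g)$ and $E_\eta m^2(g)=\Delta_N(g)/N$. The last two terms of (3.4) therefore have total expectation

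$$c\{k\Delta_k(g)+l\Delta_l(g)\}+\{1-c(l-k)^2\}\Delta_N(g)/N .$$

Since $c(l-k)^2=cN^2-(N-1)$, this is $R_N(g)$. We have proved (2.15) for bounded $g$.

The case $g=0$ shows that $M_\eta(\hat J,0)<\infty$. Both sides of (2.15) are thus continuous in $g\in L_2^0(P_\eta)$, and the bounded functions are dense in this space. ∎

*Proof of Theorem 2.2(b).* Construct λ with $U=\hat J(X_N)$, where $\hat J$ is computed from $X_1,\dots,X_{N-1}$. Apply Lemma 3.2 with

$$L_1d=D_N,\qquad L_2d=c^{1/2}A_+(d),\qquad U_1=U,\qquad U_2=0,$$

and put $T=\Sigma(\hat d)/N$. By (3.1), $\sum_q\mathbb E((L_qd)^2\mid V)\ge N^{-1}\mathbb E(\Sigma^2(d)\mid V)$ for all $d$. Hence (3.2) gives, for bounded $g$,

$$N\,\mathbb E((T-\bar g)^2\mid V)\le\mathbb E(\{U-g(X_N)\}^2\mid V)+c\,\mathbb E(A_+^2(g)\mid V).$$

If $E_\eta U^2=\infty$, the right side of (2.16) is infinite. Otherwise, take $g$ bounded and centred under $P_\eta$ and integrate. By (3.5) and $cN\le1$, the last term contributes at most $R_N(g)$. Continuity extends the result to all $g\in L_2^0(P_\eta)$. ∎

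*Proof of Theorem 2.1.* For $g=\tau_E/I_E$ we have $\bar g=S$ and $R_N(g)=R_N/I_E^2$. Since $E\operatorname{var}(T-S\mid V)\le\sigma^2(T-S)$, inequality (2.10) follows from (2.15) and (2.4).

For (2.11), let $T'=E(T\mid\Psi)$, which is free of η by sufficiency, and take $g=(\tau_E-\tau_C)/I_E$. This is a function of ψ, and $E(S\mid\Psi)=\bar g$. Therefore

$$\sigma^2(T-S)=\sigma^2(T'-\bar g)+E\operatorname{var}(T-S\mid\Psi).\tag{3.6}$$

By (V3), $V_n$ is a function of $\psi(X_1),\dots,\psi(X_n)$. Hence $E(\tau_C(X_i)\mid V_n)=0$, and so $R_N(g)=R_N/I_E^2$. Applying (2.15) to $T'$, we see that the first term on the right of (3.6), being nonnegative, is at least the last term of (2.11).

The second term is treated as in KVZ. The variables

$$a_i=E(T-S\mid\Psi,X_i)-E(T-S\mid\Psi)$$

are projections of $T-S-E(T-S\mid\Psi)$ on mutually orthogonal subspaces, because the $X_i$ are independent given Ψ. Write $a_i(x)$ for the result of replacing $X_i$ by $x$ in $a_i$. Then $\sum_ia_i(x)=J_N(x)-\tau_C(x)/I_E$, and the Cauchy–Schwarz inequality gives

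$$E\operatorname{var}(T-S\mid\Psi)\ge\sum_iE\int a_i^2(x)\,dP_\eta(x)\ge\frac1NM(J_N,\tau_C/I_E).$$

Together with (2.4), this proves (2.11).

Now let $V$ be complete. Then (2.2) implies $E(T\mid V)=\theta$. The variable $W=\sum_i\tau_E(X_i)-E(\sum_i\tau_E(X_i)\mid V)$ satisfies $EW^2=NI_N$ and, by (2.4), $E(T-\theta)W=1$. Thus $I_N>0$, and for $g=\tau_E/I_N$,

$$E\operatorname{var}(T-\bar g\mid V)=E\Big(T-\theta-\frac W{NI_N}\Big)^2=\sigma^2(T)-\frac1{NI_N}.$$

Inequality (2.12) now follows from (2.15).

Finally, $E(T\mid V)=\theta$ also gives

$$N\sigma^2(T-S)=N\,E\operatorname{var}(T-S\mid V)+\Delta_N/I_E^2 .$$

If $R_N\le\kappa\Delta_N$ with $\kappa\ge1$, then (2.15) yields $M(\hat J,\tau_E/I_E)\le\kappa N\sigma^2(T-S)$. By (2.4), this is (2.13). ∎

*Proof of Proposition 2.1.* Every element of $\mathcal B$ is almost surely a function of ψ. Hence so is $(Z,Y)$, and $\tau_C=0$.

Given $V_n$, the possible pairings of the $Z$'s with the $Y$'s have probabilities proportional to the product of $w$ over the pairs, and the pairs appear in uniformly random order. This proves (V1), while (V2) and (V3) are clear.

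Write ρ for the density of $(Z,Y)$ relative to $\alpha_\eta\times\nu_\eta$, and put $h=\tau_E\rho$. Since $\tau_E\perp\mathcal B$, the integral of $h$ over either argument vanishes. Define

$$u_{12}=\frac{h(Z_1,Y_1)+h(Z_2,Y_2)-h(Z_1,Y_2)-h(Z_2,Y_1)}{\rho(Z_1,Y_1)\,\rho(Z_2,Y_2)},$$

and $u_{ij}$ similarly. The denominator cancels the joint density, and the numerator changes sign when $Y_1$ and $Y_2$ are interchanged. Hence $E(u_{12}\mid V_2)=0$. By (V2), (V3) and independence, $E(u_{ij}\mid V_n)=0$ for all $i<j\le n$.

Integrating out the second observation gives $E(u_{12}\mid X_1)=\tau_E(X_1)$. The four terms of the numerator are orthogonal under $(\alpha_\eta\times\nu_\eta)^2$. Since $1\le\sup\rho\le K\inf\rho$, it follows that

$$Eu_{12}^2\le\frac{4\sup\rho}{(\inf\rho)^2}\,I_E\le4K^2I_E .$$

The variables $u_{ij}^\circ=u_{ij}-\tau_E(X_i)-\tau_E(X_j)$, $i<j$, are therefore orthogonal, with second moments at most $(4K^2-2)I_E$. Moreover

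$$E\Big(\sum_{i\le n}\tau_E(X_i)\,\Big|\,V_n\Big)=-\frac1{n-1}E\Big(\sum_{i<j\le n}u_{ij}^\circ\,\Big|\,V_n\Big).$$

Thus $n\Delta_n\le\binom n2(n-1)^{-2}(4K^2-2)I_E$, which is the asserted bound.

For constant $w$, the conditional expectation on the left equals $n^{-1}\sum_{i,j\le n}\tau_E(Z_i,Y_j)$. Its $n^2$ summands are orthogonal, so $\Delta_n=I_E/n$. By (2.7),

$$R_N=(c+1/N)I_E\le2\Delta_N.\tag{3.7}$$

This completes the proof. ∎

*Proof of Proposition 2.2.* The η-scores are the multiples of $x-\eta$. Hence $\tau_E=\tau=\{(x-\eta)^2-\theta\}/(2\theta^2)$ and $I_E=1/(2\theta^2)$. Also

$$E\Big(\sum_{i\le n}\tau_E(X_i)\,\Big|\,V_n\Big)=\frac{n(V_n-\eta)^2-\theta}{2\theta^2},$$

so that $\Delta_n=I_E/n$ and $1/(NI_N)=2\theta^2/(N-1)=\sigma^2(T)$. Formula (3.7) applies again. For even $N$ we have $c=(N-1)/N^2$, and therefore $R_N=(2N-1)I_E/N^2$.

To prove (2.14), give η a centred normal prior with variance $b$. Given $X_1,\dots,X_N$, it is normal with some mean ξ and variance $v=(N/\theta+1/b)^{-1}$. The posterior variance of $(X_N-\eta)^2$ is $4v(X_N-\xi)^2+2v^2$, and $E(X_N-\xi)^2=\theta-v$. Since $\hat J(X_N)$ is a function of $X_1,\dots,X_N$, the prior average of $M_\eta(\hat J,\tau_E)$ is at least

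$$\frac{4v\theta-2v^2}{4\theta^4}.$$

As $b\to\infty$ we have $v\to\theta/N$, and this expression tends to $(2N-1)I_E/N^2$. ∎

*Proof of Corollary 2.1.* Let η have law π, and put $G=\sum_i\tau_E(X_i;\eta)$ and $G^*=E(G\mid X_1,\dots,X_N)$. The smallest mean squared distance from $G$ to a statistic is

$$E(G-G^*)^2=N\int I_E\,d\pi-\mathcal I(\pi).$$

Theorem 2.2(a), applied to $G^*/N$, gives $r(\pi)\le N^{-1}E(G-G^*)^2+\int R_N\,d\pi$. Theorem 2.2(b) gives $N^{-1}E(G-G^*)^2\le r(\pi)+\int R_N\,d\pi$. This proves (2.17), and with it the second inequality in (2.18).

If the left side of (2.18) is finite, then (2.4) gives $1=E(T-\theta)G=E(T-\theta)G^*$. The first inequality follows by Cauchy–Schwarz. ∎

*Proof of Corollary 2.2.* Put $Q=N^{1/2}\bar g_{N\eta}$. By uniform integrability, $g_{N\eta}$ is the sum of a uniformly bounded centred function and a centred function of uniformly small norm. The normalized sum of the former has a uniformly bounded fourth moment. Hence the variables $Q^2$ are uniformly integrable.

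Let $[\,\cdot\,]_a$ denote clipping to $[-a,a]$. For fixed $a$, the difference $[N^{1/2}(T_N-\theta)]_a-[Q]_a$ tends to zero in mean square, uniformly in η. As $a\to\infty$, $[Q]_a-Q$ tends to zero in mean square, uniformly in $(N,\eta)$. If $a_N\to\infty$ slowly enough, the statistics

$$T_N^*=N^{-1/2}[N^{1/2}(T_N-\theta)]_{a_N}$$

therefore satisfy $\sup_\eta NE_\eta(T_N^*-\bar g_{N\eta})^2\to0$. Apply Theorem 2.2(a) to $T_N^*$. ∎

## REFERENCES

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. B* **32**, 283–301.

Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11**, 432–452.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34**, 169–201.

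Dembo, A., Kagan, A. and Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* **7**, 343–350.

Halmos, P. R. and Savage, L. J. (1949). Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Ann. Math. Statist.* **20**, 225–241.

Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293–325.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.* **15**, 1548–1562.

Klaassen, C. A. J., van der Vaart, A. W. and van Zwet, W. R. (1988). On estimating a parameter and its score function, II. In *Statistical Decision Theory and Related Topics IV*, Vol. 2 (S. S. Gupta and J. O. Berger, eds.). Springer, New York.

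Klaassen, C. A. J. and van Zwet, W. R. (1985). On estimating a parameter and its score function. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II (L. M. Le Cam and R. A. Olshen, eds.). Wadsworth, Monterey.

Liang, K.-Y. (1984). The asymptotic efficiency of conditional likelihood methods. *Biometrika* **71**, 305–313.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. Roy. Statist. Soc. B* **62**, 773–786.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* **11**, 486–497.
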